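Claude

*Autonomous unpublished manuscript*

*Research article*

# A prediction horizon independent of team size removes deadlock for congruent agents with separated goals

**Abstract:** Collision avoidance makes multi-agent predictive control a reverse-convex program, and its closed loop can stop short of the goals. We prove that a horizon independent of the number of agents prevents this. The agents are translates of one convex body in obstacle-free $\mathbb R^n$, $n\ge2$, and their goals have a fixed, arbitrarily small clearance. The main theorem is geometric. Unless all agents are already near their goals, their total squared distance to the goals can be lowered by a fixed amount by rearranging the agents in one ball of bounded radius. Such a rearrangement can be executed in bounded time, even inside a jammed cluster. Consequently, standard predictive control for tracking, solved exactly with a fixed horizon and an offset weight proportional to the team size, converges from every collision-free rest configuration. Integrator orders, input bounds and quadratic stage costs may differ between agents. The geometric theorem fails for planar disks with zero clearance. The proof is by compactness and gives no explicit value for the horizon.

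**Keywords:** reverse-convex program; model predictive control; deadlock; sphere packing; cyclic monotonicity

## 1. Introduction

A team that tracks individual goals under collision constraints can jam. Xue and Chen [1] exhibit a ring of disks that is a Karush–Kuhn–Tucker (KKT) strict saddle of the position program, and they prove that a feasible-point iteration can stay there [1, Thms. 6.19 and 6.21]. They point out that their analysis does not decide whether the trap persists when the dynamics are unrolled over a prediction horizon.

This raises a general question: how far ahead must a team of $N$ agents look to escape every trap? One expects the answer to grow with $N$. Agents deep in a cluster cannot move alone, and agents on its surface may all be pulled inward. Hard bodies can also jam at a lower density than that of their goals.

We show that the required horizon does not grow, for congruent agents in free space whose goals have positive clearance. The contributions are as follows.

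1. The squared tracking error has no spurious minima with respect to rearrangements of bounded range (Theorem 4.1). This holds for every convex shape and every dimension $n\ge2$.
2. Predictive control for tracking converges with a horizon independent of $N$, of the initial configuration and of the distance to the goals (Theorem 4.2). This requires exact solves and an offset weight of order $N$. A variant reaches the goals in finite time using only subproblems of bounded size (Corollary 4.3).
3. The clearance hypothesis of Theorem 4.1 cannot be removed (Proposition 4.4).

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 states the results. The algorithms are listed in Appendix A, and all proofs are in Appendix B.

## 2. Related work

*Deadlock.* Grover, Liu and Sycara [2] describe deadlock as a force balance in the KKT conditions. Distributed schemes respond by perturbing the controller, for instance with right-hand rules [3,4]. Our controller is centralized and contains no such rule.

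*Predictive control for tracking.* We use the formulation of Limon et al. [5], in which each plan ends at a freely chosen steady state. Its convergence theory assumes a convex set of steady outputs. Extensions map that set to a convex one [6] or measure the offset along feasible paths [7]. Here the steady states are all packings of $N$ bodies, and the offset cost remains a plain sum of squares.

*Motion planning.* Demaine et al. [8] move well-separated disks to their goals in time proportional to the largest travel distance. Their bound for arbitrary packings has an additional term of order $\sqrt N$. Those results concern complete plans, whereas we need a short plan that lowers a prescribed cost. Exchange inequalities for squared distances are used for interchangeable robots in [9].

*Ideas used in the proof.* The contrast between hard disks, which jam, and continuum models with a density cap is discussed in [10]. In the continuum, projection onto a density cap saturates the cap wherever mass has moved [11]. The passage from a Jacobian bound to a divergence bound is the one in the Knothe–Gromov proof of the isoperimetric inequality; see [12]. We also use a standard doubling argument [13]. The new step is to transfer these mechanisms to finite packings, uniformly in $N$ and without any bound on the tracking errors.

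## 3. Problem formulation

### 3.1. Configurations and repairs

Fix $n\ge2$ and a norm $\|\cdot\|$ on $\mathbb R^n$, with open balls $B(z,r)$. The Euclidean norm is $|\cdot|$. A configuration $p=(p_1,\dots,p_N)$ is *feasible* if

$$\|p_i-p_j\|\ge1\qquad(i\ne j).\tag{3.1}$$

For translates of a convex body $K_0$, take the norm whose unit ball is $K_0-K_0$. The tracking error is

$$F(p)=\sum_i|p_i-g_i|^2 .$$

**Assumption 3.1.** The goals satisfy $\|g_i-g_j\|\ge1+\varepsilon$ for $i\ne j$, where $\varepsilon>0$.

The ring of [1], whose goals are $-\alpha p_i^\star$, satisfies this assumption when $\alpha>1$.

Agent $i$ is *unsettled* if $\|g_i-p_i\|>\varepsilon/2$. If no agent is unsettled, the segment from $p$ to $g$ is feasible. Put

$$\gamma=\tfrac12\min\{|x|^2:\|x\|=\varepsilon/2\},$$

so that each unsettled agent contributes more than $2\gamma$ to $F$.

An *$R$-repair* of a feasible $p$ is a feasible $q$ with $F(q)\le F(p)-\gamma$ such that one ball of radius $R$ contains $p_i$ and $q_i$ whenever $q_i\ne p_i$. We call $p$ *$R$-stalled* if it has no $R$-repair.

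### 3.2. The predictive controller

Write $Dy^t=y^t-y^{t-1}$. Agent $i$ is a discrete integrator of order $m_i\in\{1,\dots,m\}$, with input $D^{m_i}y_i^t$. A trajectory $(y^t)$ is *admissible* if every segment $[y^{t-1},y^t]$ is feasible and

$$|D^jy_i^t|\le a_{ij}\qquad(1\le j\le m_i),$$

where all $a_{ij}\ge a>0$. Each stage cost $\ell_i$ is a positive definite quadratic form. We normalize their eigenvalues to be at most one.

At time $k$, a *plan* is an admissible trajectory $y$ that agrees with the executed trajectory $p^t$ for $t\le k$ and equals some constant $q$ for $t\ge k+T$. The controller minimizes

$$\sum_{t>k}\sum_i\ell_i\big(y_i^t-q_i,\,Dy_i^t,\dots,D^{m_i}y_i^t\big)+\beta F(q)\tag{3.2}$$

over all plans and sets $p^{k+1}=y^{k+1}$. At most $T+m$ times contribute to the sum. The team starts at rest, so $p^t=p^0$ for $t\le0$.

## 4. Main results

**Theorem 4.1 (Repairs of bounded range).** *There is a radius $R$, depending only on the normed space and on $\varepsilon$, with the following property. For every $N$ and all goals satisfying Assumption 3.1, every feasible configuration with an unsettled agent has an $R$-repair.*

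Infinitesimal moves would not suffice. In the maximum norm, the positions $(\mp\frac12,0)$ with goals $(\pm1,0)$ form a strict local minimizer of $F$.

**Theorem 4.2 (A fixed horizon suffices).** *There are constants $T_0$ and $\beta_0$, depending only on the normed space and on $\varepsilon,m,a$, such that the following holds under Assumption 3.1. Let $T\ge T_0$ and $\beta\ge\beta_0N$, and let $p^0$ be any feasible configuration. Then (3.2) has a global minimizer at every time. For every choice of global minimizers, the executed trajectory is admissible and $p^k\to g$.*

**Corollary 4.3 (Finite arrival).** *Under Assumption 3.1, Algorithm A.2 reaches $g$ from any feasible $p^0$ along an admissible trajectory, in at most $T_0(1+F(p^0)/\gamma)$ time steps. Each iteration solves at most $N$ programs whose size is bounded independently of $N$.*

**Proposition 4.4 (Zero clearance).** *In the Euclidean plane, for every $R$ there are feasible goals $g$ and a feasible $p$ with $\max_i|p_i-g_i|=1$ such that no feasible rearrangement within a ball of radius $R$ lowers $F$.*

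A repair changes the final positions of boundedly many agents. During its execution, the other agents step aside by a bounded distance and then return. This accounts for the factor $N$ in the offset weight.

*Proof roadmap.* Suppose that configurations with unsettled agents can be stalled at arbitrarily large radii. We regard $g_i-p_i$ as a vector field and rescale it. Cyclic exchanges force the limiting map from positions to goals to be the gradient of a convex function. Where the error is nonzero, the agents have the optimal packing density, since otherwise they could be repacked closer to their goals. The goals have strictly smaller density, so the error field has positive divergence there. But a compactly supported field has total divergence zero.

Two further steps make this argument rigorous. Lemmas B.2 and B.5 exclude errors too small to survive rescaling. An averaging argument then selects a window in which the limit is nontrivial. The value of the optimal packing density is never needed.

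## 5. Conclusions

For congruent agents in free space with separated goals, deadlock can be removed by a horizon that does not depend on the team size. Explicit bounds on that horizon remain open. The proof does not cover obstacles, unequal shapes or unequal weights in $F$. Proposition 4.4 concerns repairs only, and it does not decide whether a fixed horizon suffices for touching goals.

## Appendix A. The two controllers

**Algorithm A.1** Predictive control for tracking

**Require:** feasible $p^0$, $T\ge T_0$, $\beta\ge\beta_0N$

**for** $k=0,1,\dots$ **do**

&emsp;$y\leftarrow$ a global minimizer of (3.2)

&emsp;$p^{k+1}\leftarrow y^{k+1}$

**end for**

**Algorithm A.2** Descent by repairs

**Require:** feasible $p$, and $R$ from Theorem 4.1

**while** some agent is unsettled **do**

&emsp;for each $i$, minimize $F$ over feasible rearrangements within $\overline B(p_i,2R)$

&emsp;execute the best one by Lemma B.7 and update $p$

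**end while**

move along the segment from $p$ to $g$

## Appendix B. Proofs

Assumption 3.1 is in force except in Appendix B.7. Constants may depend on the normed space and on $\varepsilon$, but never on $N$ or the configuration. A set is *$s$-separated* if its points are at mutual $\|\cdot\|$-distance at least $s$. By volume, a ball of radius $s$ contains at most $(2s+1)^n$ points of a 1-separated set.

We use three standard facts.

**(F1)** There is $\rho_*\in(0,\infty)$ such that, for every convex body $E$, the largest 1-separated subset of $sE$ has $(\rho_*\operatorname{vol}E+o(1))s^n$ points as $s\to\infty$.

Indeed, let $M(t)$ be this maximum for a cube of side $t$. Cover $sE$ by such cubes, or fill it with such cubes separated by a fixed gap $\kappa$. The upper and lower limiting densities then lie between $M(t)/(t+\kappa)^n$ and $M(t)/t^n$. Now let $t\to\infty$.

**(F2)** Suppose a nonempty $\Gamma\subset\mathbb R^n\times\mathbb R^n$ satisfies $\sum_j\xi_j\cdot(x_{j+1}-x_j)\le0$ for every finite cycle of pairs $(x_j,\xi_j)\in\Gamma$. Then $\Gamma$ lies in the graph of $\partial\varphi$ for a proper convex $\varphi$ [14, Thm. 24.8].

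**(F3)** Let $\varphi$ be convex and finite on an open convex set. At almost every $x$ there is a positive semidefinite matrix $A(x)$ such that
$$\xi=\nabla\varphi(x)+A(x)(y-x)+o(|y-x|)$$
uniformly over $\xi\in\partial\varphi(y)$. Moreover, $\Delta\varphi\ge\operatorname{tr}A$ as measures. This is Alexandrov's theorem [12, Ch. 14].

### Appendix B.1. Radial maps and bounded errors

**Lemma B.1.** *Let $\theta>0$. Suppose that, on $(0,\infty)$, $f(t)/t$ is nonincreasing and $f(t)-\theta t$ is nonnegative and nondecreasing. Then $\Phi(x)=f(\|x\|)x/\|x\|$ satisfies $\|\Phi(x)-\Phi(x')\|\ge\theta\|x-x'\|$.*

*Proof.* Let $t=\|x\|\le t'=\|x'\|$, and put $b=f(t)/t\ge b'=f(t')/t'$. Then
$$\|bx-b'x'\|\ge b\|x-x'\|-(b-b')t'.$$
Since $f(t')\ge bt+\theta(t'-t)$, we have $(b-b')t'\le(b-\theta)(t'-t)\le(b-\theta)\|x-x'\|$. □

We define $\Phi(0)$ as the limit along one fixed ray, which preserves the inequality.

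**Lemma B.2.** *For every $\Lambda>0$ there is $R_\Lambda$ with the following property. Suppose $p$ is feasible, agent $i_0$ is unsettled, and $\|g_i-p_i\|\le\Lambda$ whenever $p_i\in B(p_{i_0},R_\Lambda)$. Then $p$ has an $R_\Lambda$-repair.*

*Proof.* Translate so that $p_{i_0}=0$. Set
$$\theta=\frac1{1+\varepsilon},\qquad b=\frac1{1-\theta},\qquad K=\lceil(8b+5)^n\rceil,\qquad H=\Lambda+2b+2.$$
Let $\nu(s)$ count the unsettled agents with $\|p_i\|\le s$. Then $1\le\nu(s)\le(2s+1)^n$.

Consider $s\ge2KH$ with $s+\Lambda+1<R_\Lambda$. Let $I$ be the set of all agents with $\|p_i\|\le s$. Let $I'$ be the set of unsettled agents with $s<\|p_j\|\le s+\Lambda+1$. Remove $I'$ and put each agent of $I$ on its goal. The result is feasible, because each remaining agent is either within $\varepsilon/2$ of its own goal or has norm greater than $s+\Lambda+1$.

We now reinsert $I'$. Color it greedily with colors $1,\dots,K$ so that agents at distance at most $4b+2$ have different colors. For $j$ of color $l$, put
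$$y_j=(1-lH/s)p_j .$$
The factor is at least $1/2$, and
$$s-lH<\|y_j\|\le s-lH+\Lambda+1.$$
Hence the points $y_j$ are more than $2b+1$ apart. Also $\|y_j\|\le s-2b-1$ and $\|y_j-p_j\|\le2KH$.

Around each $y_j$, apply the radial map with $f(t)=\max\{t,1+\theta t\}$. It maps $\overline B(y_j,b)$ into itself and fixes the complement. It moves points by at most one, and its image avoids $B(y_j,1)$. By Lemma B.1 it sends $(1+\varepsilon)$-separated sets to 1-separated sets. The balls $\overline B(y_j,b)$ are at distance greater than one from each other and from every remaining agent outside $I$. We may therefore place agent $j$ at $y_j$.

This gives a feasible $q$, with all changes inside $B(0,R_\Lambda)$. Each insertion displaces at most $(2b+1)^n$ agents from their goals. Thus, for a constant $C$ depending on $\Lambda$ but not on $s$,
$$F(q)\le F(p)-2\gamma\nu(s)+C\big(\nu(s+\Lambda+1)-\nu(s)\big).$$
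Either $q$ is a repair, or $\nu(s+\Lambda+1)\ge(1+\gamma/C)\nu(s)$. By the polynomial bound on $\nu$, the second alternative holds for only a bounded number of successive radii $s=2KH+l(\Lambda+1)$, $l=0,1,\dots$. Choose $R_\Lambda$ large enough to include one more. □

### Appendix B.2. The error field

Fix a feasible $p$. If some center lies in $B(x,1)$, let $i$ be the least such index, and put $\sigma(x)=p_i$ and $h(x)=g_i$. Otherwise call $x$ *vacant*, and put $\sigma(x)=h(x)=x$. Define
$$v(x)=\begin{cases}h(x)-\sigma(x),&\|h(x)-\sigma(x)\|>\varepsilon/2,\\0,&\text{otherwise.}\end{cases}$$
This Borel field has compact support and finitely many values. It vanishes at vacant points, and $v(p_i)=g_i-p_i$ for every unsettled agent. Moreover,
$$\|\sigma(x)-x\|<1,\qquad\|h(x)-x-v(x)\|\le1+\varepsilon/2.\tag{B.1}$$

**Lemma B.3.** *Let $p$ be $R$-stalled. Let $x_1,\dots,x_l$ be 3-separated points in a ball of radius $R-1$, and put $x_{l+1}=x_1$. Then*
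$$\sum_jh(x_j)\cdot\big(\sigma(x_{j+1})-\sigma(x_j)\big)\le\gamma/2.\tag{B.2}$$

*Proof.* Write $\sigma_j=\sigma(x_j)$ and $h_j=h(x_j)$. The $\sigma_j$ are distinct. Together with all centers, they form a 1-separated set. Move the agent at $\sigma_j$, if there is one, to $\sigma_{j+1}$. The result is feasible, so the change in $F$ exceeds $-\gamma$.

An occupied site contributes $|\sigma_{j+1}-h_j|^2-|\sigma_j-h_j|^2$ to this change. At a vacant site, the same expression is nonnegative. Its sum over all $j$ therefore exceeds $-\gamma$, and this sum is $-2$ times the left side of (B.2). □

### Appendix B.3. The rescaled limit

In Appendices B.3–B.5, $p^k$ denotes an $R_k$-stalled configuration with error field $v_k$. The team size and the goals may vary with $k$. We consider scales $r_k$ with
$$r_k\to\infty,\qquad R_k/r_k\to\infty.\tag{B.3}$$

**Lemma B.4.** *Assume (B.3). Let $\Omega$ be $B(0,3)$ or $\mathbb R^n$, and let $\lambda_k\ge r_k$. Suppose that*
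$$u_k(x)=\frac{r_kx+v_k(r_kx)-v_k(0)}{\lambda_k}$$
*is uniformly bounded on each compact subset of $\Omega$. Then the following hold along a subsequence.*

*(i) There is a convex $\varphi:\Omega\to\mathbb R$ such that, for every compact $E\subset\Omega$, each neighborhood of $\partial\varphi(E)$ contains $u_k(E)$ for all large $k$. In particular, $u_k\to\nabla\varphi$ almost everywhere. The convergence is locally uniform on any open set where $\varphi$ is smooth.*

*(ii) Suppose also that $\lambda_k=r_k$. Then $v_k(0)/r_k\to c\in\mathbb R^n\cup\{\infty\}$. For finite $c$, put $w(x)=\nabla\varphi(x)-x+c$ and $S=\{w\ne0\}$. For $c=\infty$, put $S=\Omega$. Then, as measures on $\Omega$,*
$$\Delta\varphi\ge n+n\varepsilon\mathbf 1_S.\tag{B.4}$$

*Proof.* (i) Pass to a subsequence along which the graphs of $u_k$ converge, in the Painlevé–Kuratowski sense, to a set $\Gamma\subset\Omega\times\mathbb R^n$. By local boundedness, $\Gamma$ projects onto $\Omega$.

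Take a cycle of pairs $(x_j,\xi_j)\in\Gamma$ with distinct $x_j$, and approximate it by points of the graphs. The left side of (B.2) is unchanged when $v_k(0)$ is subtracted from $h$. Divide by $r_k\lambda_k$ and use (B.1). In the limit,
$$\sum_j\xi_j\cdot(x_{j+1}-x_j)\le0.$$
A cycle with a repeated base point splits into shorter cycles, so this holds for every cycle.

By (F2), $\Gamma$ lies in the graph of $\partial\varphi$ for a convex $\varphi$, which is finite on $\Omega$. Thus, whenever $x_k\to x\in\Omega$, every cluster point of $u_k(x_k)$ lies in $\partial\varphi(x)$. The assertions follow by compactness.

(ii) Pass to a further subsequence so that $c$ exists. If $c=\infty$, also require $v_k(0)/|v_k(0)|$ to converge. By (F1), we may assume that the measures $r_k^{-n}\sum_i\delta_{p_i^k/r_k}$ converge vaguely to a density $\rho\le\rho_*$. Fix a Lebesgue point $x$ of $\rho$ at which (F3) holds, and write $A=A(x)$.

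*Step 1: counting goals.* Let $B$ be the closed unit ball and let $\delta>0$. Take $t$ small and then $k$ large. By (i), (F3) and (B.1), the agents in $r_k(x+tB)$ have their goals in a translate of $r_kt(AB+\delta B)$. These goals are $(1+\varepsilon)$-separated, so (F1) gives
$$\int_{x+tB}\rho\le\rho_*(1+\varepsilon)^{-n}t^n\operatorname{vol}(AB+\delta B).$$
Let $t\to0$ and then $\delta\to0$. This yields
$$\rho(x)\le\rho_*(1+\varepsilon)^{-n}\det A.\tag{B.5}$$

*Step 2: if $x\in S$, then $\rho(x)=\rho_*$.* Suppose instead that $\rho(x)<(1-\theta)\rho_*$ for some $\theta\in(0,1)$. Choose $\delta>0$ with $(2+\sqrt n)\delta\le\theta/4$.

For finite $c$, put $b_k=r_k|w(x)|$ and $e=w(x)/|w(x)|$. For $c=\infty$, put $b_k=|v_k(0)|$ and $e=\lim v_k(0)/b_k$. In both cases there is $b>0$ with $b_k\ge br_k$ for large $k$.

Let $Q$ be a Euclidean cube with center $x$, side $t$ and one edge parallel to $e$. By (i), for small $t$ and then large $k$,
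$$|v_k(y)/b_k-e|\le\delta\qquad(y\in r_kQ).\tag{B.6}$$
In particular, $r_kQ$ has no vacant point. It is covered by unit balls about centers, so $\rho(x)\ge1/\operatorname{vol}B>0$.

Remove from $Q$ the slab of thickness $\theta t$ along the face with outward normal $-e$. The remaining box $Q'$ has center $x+\theta te/2$. Since $x$ is a Lebesgue point, we can fix $t<\theta b/(4n)$ so small that $\int_Q\rho<\rho_*\operatorname{vol}Q'$ and the barycenter of $\rho$ on $Q$ is within Euclidean distance $\delta t$ of $x$.

Let $M_k$ be the number of agents in $r_kQ$. For large $k$, (F1) lets us place them in $r_kQ'$, 1-separated and at distance at least one from its boundary. The new configuration is feasible. After reflecting the new positions through the center of $r_kQ'$ if necessary, their mean $e$-coordinate is at least that of the center.

The displacements $d_i$ then satisfy
$$\sum_ie\cdot d_i\ge M_k(\theta/2-2\delta)tr_k,\qquad|d_i|\le\sqrt n\,tr_k.$$
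By (B.6), the change in $F$ is
$$\sum_i|d_i|^2-2\sum_iv_k(p_i^k)\cdot d_i\le M_ktr_k\Big(ntr_k-\frac{\theta b_k}2\Big)\le-\frac{\theta b}4M_ktr_k^2 .$$
This tends to $-\infty$. By (B.3) we have found an $R_k$-repair, which is a contradiction.

*Step 3: the trace.* Steps 1 and 2 give $\det A\ge(1+\varepsilon)^n$ almost everywhere on $S$. The arithmetic–geometric mean inequality gives $\operatorname{tr}A\ge n(1+\varepsilon)$ there. Outside $S$ we have $\nabla\varphi(x)=x-c$, so $A=I$ at almost every such point. Now (F3) proves (B.4). □

### Appendix B.4. Nondegeneracy and flux

Write $\operatorname{osc}(v;E)=\sup_{x,y\in E}\|v(x)-v(y)\|$.

**Lemma B.5.** *Assume (B.3), and suppose that each $v_k$ is nonzero somewhere in $B(0,2r_k)$. Then*
$$\liminf_k\ \operatorname{osc}(v_k;B(0,3r_k))/r_k>0.$$

*Proof.* Suppose the ratio tends to zero along a subsequence. Apply Lemma B.4 on $B(0,3)$ with $\lambda_k=r_k$. Then $\nabla\varphi(x)=x$, so (B.4) shows that $S$ is null. This forces $c=0$. Hence
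$$\mu_k:=\sup_{B(0,3r_k)}\|v_k\|=o(r_k).$$

Choose $L_k\to\infty$ with $2L_k\mu_k<r_k$. Start from a point $x\in B(0,2r_k)$ with $v_k(x)\ne0$. If $B(x,L_k\|v_k(x)\|)$ contains a point at which $\|v_k\|>2\|v_k(x)\|$, move to that point and repeat. The values more than double at each move, so the total distance traveled is at most $2L_k\mu_k$. The process therefore stays in $B(0,3r_k)$ and stops. Translate its last point to the origin. We obtain
$$s_k:=\|v_k(0)\|\in(\varepsilon/2,\mu_k],\qquad\|v_k\|\le2s_k\ \text{ on }B(0,L_ks_k).$$

If $s_k$ is bounded along a subsequence, Lemma B.2 gives a repair of bounded radius for large $k$ in that subsequence. This is impossible, so $s_k\to\infty$.

Apply Lemma B.4 on $\mathbb R^n$, with $s_k$ in place of both $r_k$ and $\lambda_k$. The new limit satisfies $\|c\|=1$, $\|w\|\le2$ and $\operatorname{div}w\ge n\varepsilon\mathbf 1_S$. Since $w$ is bounded, we may test this inequality with $\zeta(x)=e^{-\eta|x|}$:
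$$n\varepsilon\int_S\zeta\le-\int\nabla\zeta\cdot w\le\eta\,\operatorname{ess\,sup}|w|\int_S\zeta .$$
For small $\eta>0$, this shows that $S$ is null. Thus $\nabla\varphi(x)=x-c$ everywhere. But $u_k(0)=0$ gives $0\in\partial\varphi(0)=\{-c\}$, contradicting $\|c\|=1$. □

Fix a smooth $\chi\ge0$ that is supported in $B(0,2)$ and positive on $B(0,3/2)$. Define
$$J_k(z)=-\int\nabla\chi(x)\cdot v_k(z+r_kx)\,dx,$$
$$\omega_k(z)=\operatorname{osc}(v_k;B(z,r_k)),\qquad W_k(z)=\operatorname{osc}(v_k;B(z,3r_k)).$$
Adding a constant to $v_k$ does not change $J_k$. In particular, $J_k=0$ wherever $W_k=0$.

**Lemma B.6.** *Assume (B.3), and let $W_k(z_k)>0$. Then $\liminf_kJ_k(z_k)/W_k(z_k)\ge0$. If this ratio tends to zero, then $\omega_k(z_k)/W_k(z_k)\to0$.*

*Proof.* Translate $z_k$ to the origin and omit it from the notation. It suffices to verify both assertions along a further subsequence of any given subsequence. If $v_k$ vanishes on $B(0,2r_k)$, then $J_k=\omega_k=0$. Otherwise Lemma B.5 lets us assume that $W_k/r_k\to L\in(0,\infty]$.

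Suppose $L=\infty$. Apply Lemma B.4(i) with $\lambda_k=W_k$. Dominated convergence gives
$$J_k/W_k\to\int\chi\,d(\Delta\varphi)\ge0.$$
If the limit is zero, the convex function $\varphi$ is affine on $B(0,3/2)$. Then $u_k$ converges uniformly to a constant on $B(0,1)$, and $\omega_k/W_k\to0$.

Suppose $L<\infty$. Apply Lemma B.4(ii). It gives
$$J_k/r_k\to\int\chi\,d(\Delta\varphi-n)\ge n\varepsilon\int_S\chi\ge0.$$
If the limit is zero, then $S\cap B(0,3/2)$ is null. Hence $c$ is finite and $\nabla\varphi(x)=x-c$ on that ball. Therefore $u_k(x)-x$ converges uniformly to a constant on $B(0,1)$, and $\omega_k/r_k\to0$. Since $L>0$, both assertions follow. □

### Appendix B.5. Selection of a window

*Proof of Theorem 4.1.* Suppose the theorem is false. For each $k$, choose a $k^2$-stalled configuration with an unsettled agent, and put $r_k=k$.

The field $v_k$ is nonconstant, bounded and compactly supported. The functions $\omega_k$ and $W_k$ are lower semicontinuous, and $0<\int W_k<\infty$. Fubini's theorem and $\int\nabla\chi=0$ give
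$$\int J_k(z)\,dz=0.\tag{B.7}$$

Cover $B(0,3)$ by balls $B(y_j,1)$, $1\le j\le K$, each of which meets it. Their union is connected. Chaining through overlapping balls gives $W_k(z)\le\sum_j\omega_k(z+r_ky_j)$, and so
$$\int W_k\le K\int\omega_k.\tag{B.8}$$

Choose $z$ at random with density proportional to $W_k$. Put $X_k=J_k(z)/W_k(z)$ and $Y_k=\omega_k(z)/W_k(z)$.

The first assertion of Lemma B.6 holds for every choice of the points $z_k$. Hence $X_k\ge-\eta_k$ for some positive constants $\eta_k\to0$. By (B.7), $\mathbb EX_k=0$, so $\mathbb E|X_k|\le2\eta_k$.

By (B.8), $\mathbb EY_k\ge1/K$. Since $0\le Y_k\le1$, the event $Y_k\ge1/(2K)$ has probability at least $1/(2K)$. It therefore contains a point $z_k$ at which $|X_k|\le4K\eta_k$. These points contradict the second assertion of Lemma B.6. □

### Appendix B.6. Execution and closed-loop convergence

**Lemma B.7.** *For every $R$ there are constants $T_1$ and $C$, depending also on $m$ and $a$, with the following property. Suppose that feasible $p$ and $q$ differ only within a ball of radius $R$. Then there is an admissible trajectory $z$ with $z^t=p$ for $t\le0$ and $z^t=q$ for $t\ge T_1$. It satisfies $|z_i^t-p_i|\le C$ and $|D^jz_i^t|\le a/2$ for $1\le j\le m$.*

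*Proof.* Center the ball at the origin. For a large constant $H$, apply to $p$ the radial maps
$$f_s(t)=t+s(H-1)\min\{t,R+1\},\qquad0\le s\le1.$$
This is a truncated form of the dilation in [1, Lemma 4.2]. It traces a segment in configuration space, which is feasible by Lemma B.1 with $\theta=1$. Every displacement has norm at most $H(R+1)$. At the end, the agents from $B(0,R+1)$ are $H$-separated, and all others lie outside $B(0,H(R+1))$. Treat $q$ in the same way.

Fix a cube whose interior contains the closed unit ball. In each of the two configurations, place a translate of this cube around each of the at most $(2R+3)^n$ dilated centers. For $H$ large in terms of $R$, the cubes of each configuration are disjoint. By volume, $B(0,HR)$ then also contains a parking position for each agent with $p_i\ne q_i$, such that the cubes around these positions meet no other cube.

Move these agents to their parking positions one at a time. Each follows a straight segment and detours along the boundary of every occupied cube that it meets. That boundary is connected because $n\ge2$. For large $H$, the detours stay at distance at least one from the complement of $B(0,H(R+1))$.

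Starting from $p$ or from $q$, we reach the same parked configuration. Thus $p$ and $q$ are joined by a feasible polygonal path with boundedly many segments. Along each segment every agent moves a bounded distance.

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Traverse the segments in turn with the profile $\psi(t/\tau)$, where $\tau$ is an integer. The resulting curve is smooth, and its $j$th derivative is $O(\tau^{-j})$ for each agent. The same bound holds for the $j$th differences at integer times. A large constant $\tau$ completes the proof. □

If $p$ has no unsettled agent, the same profile traverses the feasible segment $[p,g]$. We enlarge $T_1$ and $C$ so that the conclusions of Lemma B.7 cover this motion too. From now on, $R$ is the radius in Theorem 4.1 and $T_0=T_1+3$.

*Proof of Theorem 4.2.* The constant plan is available at time zero, and a plan at time $k$ remains a plan at time $k+1$ once its first step is executed. The set of plans is closed and (3.2) is coercive. Minimizers therefore exist, and the executed trajectory is admissible.

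Let $V_k$ be the optimal value and $q^k$ the endpoint of the chosen plan. Reusing that plan gives
$$V_{k+1}\le V_k-\sum_i\ell_i\big(p_i^{k+1}-q_i^k,\,Dp_i^{k+1},\dots,D^{m_i}p_i^{k+1}\big).$$
Hence $V_k$ decreases to a limit $V_\infty$, while $p^{k+1}-q^k\to0$ and $Dp^k\to0$. Since $\beta F(q^k)\le V_k\le V_0$, the sequence $p^k$ is bounded. Every cluster point $\bar p$ is feasible and satisfies
$$\beta F(\bar p)\le V_\infty.\tag{B.9}$$

Suppose $\bar p\ne g$. We construct a trajectory $z$ that starts from rest at $\bar p$, and we count its stage costs from time $-2$ onward. Below, $C'$ depends only on the normed space and on $\varepsilon,m,a$.

If $\bar p$ has an unsettled agent, let $z$ execute a repair by Theorem 4.1 and Lemma B.7. Boundedly many stages contribute, each by a bounded amount per agent. The cost of $z$ is therefore at most
$$C'N+\beta\big(F(\bar p)-\gamma\big).$$
Otherwise let $z$ traverse $[\bar p,g]$, at cost at most $C'F(\bar p)$. Take $\beta_0>\max\{C'/\gamma,C'\}$. In both cases the cost of $z$ is strictly less than $\beta F(\bar p)$.

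Along a subsequence with $p^k\to\bar p$, put $\eta_k=\max_i\|p_i^k-\bar p_i\|$ and $\kappa_k=(1-2\eta_k)^{-1}$. For large $k$, continue the executed trajectory by
$$y^{k+1}=\kappa_kp^k,\qquad y^{k+2}=\kappa_k\bar p,\qquad y^{k+3+t}=z^t\quad(t\ge0).$$
The first and third new segments consist of dilations of feasible configurations by factors at least one. On the second, all distances are at least $\kappa_k(1-2\eta_k)=1$.

The last $m$ executed configurations tend to $\bar p$, and so do $y^{k+1}$ and $y^{k+2}$. Hence, at times after $k$, the differences of $y$ differ by $o(1)$ from those of the shifted $z$. For large $k$, $y$ is therefore a plan, and its cost tends to that of $z$. This gives $V_\infty<\beta F(\bar p)$, contradicting (B.9). Thus $g$ is the only cluster point. □

*Proof of Corollary 4.3.* If an $R$-repair moves agent $i$, it takes place within $B(p_i,2R)$. By Theorem 4.1, each iteration therefore lowers $F$ by at least $\gamma$. So there are at most $F(p^0)/\gamma$ iterations, followed by one straight motion.

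The executed rearrangements lie in balls of radius $2R+1$. Enlarge $T_0$ to cover Lemma B.7 for that radius, which does not affect Theorem 4.2. The motions concatenate smoothly, so the difference bounds persist. Finally, the $i$th program involves only the agents within distance $2R+1$ of $p_i$, and there are at most $(4R+3)^n$ of them. □

### Appendix B.7. Touching goals

*Proof of Proposition 4.4.* Let $\mathcal L$ be the triangular lattice with unit spacing, and take an integer $M>10R+10$. The goals are the points of $\mathcal L\cap B(0,10M)$. Consider the $6M$ lattice points on the boundary of the regular lattice hexagon of side $M$ centered at the origin. Place each agent whose goal lies on this cycle at the preceding point of the cycle. Place all other agents on their goals.

Suppose a feasible rearrangement within a ball $B$ of radius $R$ lowers $F$. Then $B$ meets the cycle, so it lies well inside $B(0,10M)$. Add the lattice points outside $B(0,10M)$ to the new positions. We obtain a 1-separated set $X$ that agrees with $\mathcal L$ outside $B$ and has equally many points inside $B$.

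Every Voronoi cell of a planar 1-separated set has area at least $\sqrt3/2$. Equality holds only for a regular hexagon of inradius $1/2$ centered at its point [15]. All but finitely many cells of $X$ are cells of $\mathcal L$, and the remaining cells of the two sets agree in number and total area. So all cells of $X$ are such hexagons, and $X=\mathcal L$. The rearrangement is thus a permutation of positions.

The ball $B$ meets at most two sides of the cycle, and these are adjacent. The original errors $g_i-p_i$ in $B$ therefore lie in $\{0,e,f\}$, where $e$ and $f$ are unit lattice vectors at angle $\pi/3$. Define the linear functional $\lambda(se+tf)=s+t$. For integers $s,t$,
$$\lambda(se+tf)\le s^2+st+t^2=|se+tf|^2,$$
with equality at $0$, $e$ and $f$. A permutation preserves the sum of the errors. Summing over the agents in $B$ gives
$$\sum|g_i-q_i|^2\ge\sum\lambda(g_i-q_i)=\sum\lambda(g_i-p_i)=\sum|g_i-p_i|^2.$$
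This contradicts the assumed decrease. □
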